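\documentclass[sigconf,nonacm]{acmart}
\newcommand{\E}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sm}{\operatorname{softmax}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\wQ}{\widetilde Q}
\newcommand{\dhid}{d_{\mathrm{hid}}}

\title[Watermark Evidence under a Shared Update]{Watermark Evidence under a Shared Weight Update: Sharp Rank--Span Bounds for Low-Rank Output Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A user who edits a watermarked open-weight language model applies one weight update at every prefix. The evidence envelope of Shekhar, Samaraweera, and Howard is exact at a single prefix, but summing it along a text allows a new worst-case logit residual at every step. We bound what a shared update can do to an OpenStamp watermark with $L$ random green lists. The bound holds for every base model, on the modified model's own text, and against an attacker who knows the key. It multiplies the earlier span bound by a factor that compares the dimension of the update family with the number of key entries in use. For every base model with one-hot list selection and span at most one, an attack matches the leading term. In a model that uses all lists evenly, a rank-$m$ output-head update of small span achieves asymptotically a fraction $\sqrt{m/(2\pi\gamma(1-\gamma)L)}$ of the prefixwise loss, where $\gamma$ is the green fraction. For ranks at least polylogarithmic in $L$, halving the evidence of a strength-$\delta$ watermark takes span of order $\log(1+\delta\sqrt{L/m})$, compared with the prefixwise order $\delta$. We also prove a miss-probability bound that is exponentially small in a regime where the earlier certificate equals one at every sample size.
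\end{abstract}

\begin{document}
\maketitle

\section{Introduction}

A large language model (LLM) watermark favors tokens selected by a secret key, and a verifier later measures that preference \cite{kgw}. If the weights are public, the preference must be stored in them, where a user can edit it. OpenStamp stores $L$ green lists in the output head and scores text by the log-likelihood ratio (LLR) between the marked and base checkpoints \cite{openstamp}. Let $V$ be the vocabulary size, and let the columns of $g\in\{0,1\}^{V\times L}$ indicate the lists. At position $t$ the decoder state $h_t\in\mathbb R^{\dhid}$ determines list weights $s_t\in\mathbb R^L$, and the logits are shifted by
\begin{equation}
 d_t=\delta\,g\,s_t. \label{eq:shift}
\end{equation}
We absorb the scale of the weights into the strength $\delta$, so that $\|s_t\|_1\le1$.

Shekhar, Samaraweera, and Howard describe a modification by the residual $r_t$ that it adds to the logits \cite{ssh}. Write $\osc(r)=\max_v r(v)-\min_v r(v)$ for the span of a vector. Their main result \cite[Theorem~4.1]{ssh} finds the exact minimum of the modified mean score $\widetilde\mu_t$ subject to $\osc(r_t)\le R$. It also compares this mean with the unmodified mean $k_{1,t}$:
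\begin{equation}
 |k_{1,t}-\widetilde\mu_t|\le\osc(d_t)\tanh(R/4)\le\delta\tanh(R/4). \label{eq:old}
\end{equation}
Both statements are sharp at one prefix. As those authors point out, however, a weight update ties together the residuals at different prefixes, and their bounds do not use this. The omission matters. Once $R\ge\delta$, a prefixwise attacker cancels the watermark with $r_t=-d_t$, so no argument based on spans alone can certify detection.

We account for the sharing. An output-head update of rank $m$ has about $m(V+\dhid)$ parameters with which to oppose $VL$ independent key entries. The difficulty is that the attacker chooses the update after seeing the key, and the update then steers which prefixes are visited. Our contributions are as follows.
\begin{itemize}
 \item We strengthen \eqref{eq:old}, averaged along the generated text, by a factor determined by the dimension of the update family and the use of the key. No mixing or entropy assumption is placed on the base model (Theorem~\ref{thm:main}).
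 \item We show that the leading term of this factor has the correct order for every base model with one-hot list weights, when $R\le1$ (Theorem~\ref{thm:lower}).
 \item For evenly used lists, we determine the trade-off between rank and span, including the exact constant at small span, and we find the span needed to halve the evidence (Theorem~\ref{thm:rank} and Corollary~\ref{cor:radius}).
 \item We bound the miss probability simultaneously for all updates in the family (Theorem~\ref{thm:miss}).
\end{itemize}
Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:model} sets up the model, and Section~\ref{sec:results} states the results. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Green-list and open-weight watermarks.}
Kirchenbauer et al.\ introduced green lists and analyzed them by averaging over the list \cite{kgw}; Zhao et al.\ proved edit robustness for one fixed list \cite{unigram}. Christ et al.\ place a Gaussian mark in the output biases and prove unremovability under an assumption on the attacker's uncertainty about the original weights \cite{christ}. Our attacker has no such uncertainty and is limited instead by the form of the update. Gloaguen et al.\ study durability under model changes empirically \cite{gloaguen}.

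\paragraph{Evidence under logit changes.}
The closest work is \cite{ssh}, whose verifier and residual model we adopt. The hyperbolic tangent in \eqref{eq:old} reflects the sharp comparison between total variation and the Hilbert metric \cite{cohen}. We know of no earlier bound on this verifier's evidence that improves as the rank of the modification decreases.

\paragraph{Low-rank fitting and uniform bounds.}
It is classical that low-complexity matrices correlate weakly with random signs \cite{srebro,linial}, which suggests the scale $\sqrt{m/L}$ for a linearized problem with fixed prefixes. Softmax saturation is known to reduce the rank needed to approximate attention \cite{conangla}. The $K$-functional below, and its comparison with partitions, come from Montgomery-Smith's work on Rademacher sums \cite{ms}. We combine chaining \cite{dudley} with a change of measure, as Audibert and Bousquet do in learning theory \cite{ab}. Spreading the attacker's information over many independent texts follows the multi-instance method of cryptography \cite{cglq}. Our contribution is the resulting evidence bound for autoregressive generation, together with the matching attacks.

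\section{Model}\label{sec:model}

\subsection{Key, paired models, and detector}

A text $y$ consists of a prompt, drawn from a fixed law on a finite set, and $N$ generated tokens. Each prefix $x$ has base logits $z_x$, a state $h_x$, and list weights $s_x$ with $\|s_x\|_1\le1$. These are arbitrary but do not depend on the key, since the watermark changes only the output head. Along a text we index them by position. The weights are \emph{one-hot} if every $s_x$ is a standard basis vector.

The entries of $g$ are independent Bernoulli variables of mean $\gamma\in(0,1)$. This is the OpenStamp key with an ideal pseudorandom function. We call a pair $(v,j)$ of a token and a list a \emph{cell}. Throughout, $0<\delta\le\delta_0$, and $c,C$ denote positive constants that depend only on $\delta_0$ and $\gamma$ and may change between occurrences.

A \emph{residual map} $r$ assigns a vector $r_x\in\mathbb R^V$ to each prefix. Put $\|r\|=\max_x\osc(r_x)$ and
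\begin{align*}
 p_x&=\sm(z_x), & q_x&=\sm(z_x+d_x),\\
 p^r_x&=\sm(z_x+r_x), & \widetilde q_x&=\sm(z_x+d_x+r_x).
\end{align*}
Let $P$, $P^r$, and $\wQ_r$ be the text laws generated by $p$, $p^r$, and $\widetilde q$. The token score is $\ell_t=\log(q_t/p_t)$, with conditional means $k_{1,t}=\E_{q_t}\ell_t$ and $\widetilde\mu_t=\E_{\widetilde q_t}\ell_t$. The verifier flags a text when $\Lambda_N=\sum_t\ell_t(y_t)\ge\tau$. Its false-positive probability under $P$ is at most $e^{-\tau}$, and its miss probability is $\widetilde\beta_N=\wQ_r(\Lambda_N<\tau)$. We study the evidence lost per token,
\[
 \Delta(r,y)=\frac1N\sum_{t=1}^N(k_{1,t}-\widetilde\mu_t).
\]

\subsection{Threat model and assumptions}

A family $\cR$ of residual maps is fixed before the key is drawn. The attacker sees the key and both checkpoints, and then chooses any $r\in\cR$, with unlimited computation. We say that $\cR$ has \emph{span} $R>0$ and \emph{dimension} $D_0\ge1$ if it contains $0$, all its members satisfy $\|r\|\le R$, and for each $0<\varepsilon\le R$ it contains an $\varepsilon$-net for $\|\cdot\|$ of size at most $(2R/\varepsilon)^{D_0}$.

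The main example is the family of output-head updates
\[
 \cR_m(R)=\{r:\ r_x=Ah_x,\ \operatorname{rank}A\le m,\ \|r\|\le R\},
\]
which includes low-rank adapters \cite{lora} on the head. An edit of the internal layers also changes the list weights, so its residual is itself a function of the key. Our improvement does not cover such edits.

\section{Results}\label{sec:results}

\subsection{From one prefix to a shared update}

We first record which cells a text uses. With $\bar p_t=(p_t+p^r_t)/2$, define
\[
 \omega_{r,y}(v,j)=\frac1N\sum_{t=1}^N\bar p_t(v)\,|s_t(j)|.
\]
This vector has total mass at most one. For a law $\Pi$ on texts, let
\[
 \nu=\E_\Pi\,\omega_{r,Y},\qquad \chi=N\,\E_\Pi\|\omega_{r,Y}\|_2^2 .
\]
Thus $\nu$ describes cell use across texts. The number $\chi$ describes collisions within one text: for one-hot weights it is the average of $\|\bar p_t\|_2^2$, plus the rate at which different positions draw the same cell. For $u>0$ define the norm
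\[
 K_u(\nu)=\min_{\nu=\nu'+\nu''}\bigl(\|\nu'\|_1+\sqrt u\,\|\nu''\|_2\bigr).
\]
It charges heavily used cells their full mass and the remaining cells their Euclidean norm. In particular, $K_u(\nu)\le\min\{1,\sqrt u\|\nu\|_2\}$.

\begin{theorem}[Evidence envelope for a shared update]\label{thm:main}
Let $\cR$ have span $R$ and dimension $D_0$. Fix $\eta\ge\delta$ and put
\[
 D=D_0\log\bigl(2+R/\min\{\eta,1\}\bigr).
\]
With probability at least $1-e^{-D}$ over the key, the following holds simultaneously for every $r\in\cR$ and every law $\Pi$ with $\KL(\Pi\Vert\wQ_r)\le N\eta^2$:
\begin{equation}
 |\E_\Pi\Delta(r,Y)|\le\delta\tanh\frac R4\cdot
 \min\bigl\{1,\ C\bigl(K_D(\nu)+\eta\sqrt\chi\bigr)\bigr\}. \label{eq:main}
\end{equation}
\end{theorem}

The first entry of the minimum is \eqref{eq:old}; the second is the gain from sharing. The choice $\Pi=\wQ_r$ evaluates the attacker on its own text, with all steering included. With $\eta=\delta$, the collision term contributes only at second order in the watermark strength. The first-order loss is governed by $K_D(\nu)$, which is small when the text spreads over many more than $D$ cells.

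\begin{corollary}[Low-rank output-head updates]\label{cor:head}
The family $\cR_m(R)$ has dimension $Cm(V+\dhid\log(2m))$. Hence, if $V\ge\dhid\log(2m)$, then with probability at least $1-2^{-V}$ every $r\in\cR_m(R)$ satisfies, for $\Pi=\wQ_r$,
\[
 |\E_\Pi\Delta|\le C\delta\tanh\frac R4
 \Bigl(\sqrt{mV\log(2+R/\delta)}\,\|\nu\|_2+\delta\sqrt\chi\Bigr).
\]
\end{corollary}

When the cells are used evenly, $\|\nu\|_2^2$ is of order $1/(VL)$ and the first term is of order $\sqrt{(m/L)\log(2+R/\delta)}$. A large span therefore gives little extra power unless the update also concentrates the model's output on fewer cells.

The next result shows that $K_D(\nu)$ is the right functional for each individual model.

\begin{theorem}[A matching attack on every base model]\label{thm:lower}
Take any base model with one-hot weights, any $R\le1$, and any integer $n\ge1$. Let $\nu_0,\chi_0$ be the statistics of $r=0$ under $P$. There is a family of span $R$ and dimension $n+1$, with a member $r(g)$ for each key, such that
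\[
 \E_g\E_P\Delta(r(g),Y)\ge\delta\tanh\frac R4\,\bigl(cK_n(\nu_0)-C\sqrt{\chi_0}\bigr).
\]
\end{theorem}

For this family, Theorem~\ref{thm:main} applies to $\Pi=P$ with $\eta=\delta+1$, and $\omega_{r,y}\le e\,\omega_{0,y}$. It gives the upper bound $C\delta\tanh(R/4)(K_n(\nu_0)+\sqrt{\chi_0})$. The two bounds agree up to constants and the collision term.

\subsection{From the envelope to a rank--span trade-off}

To isolate the effect of rank, consider the \emph{round-robin model}. There is one prompt, the base law is uniform, $\dhid=L$, and $h_t=s_t$ cycles through the standard basis of $\mathbb R^L$. The length $N$ is a multiple of $L$. Column $j$ of $A$ is then the residual for list $j$, and $\Delta$ depends on neither $y$ nor $N$. Define
\[
 \cE(m,R)=\limsup_{V\to\infty}\ \sup_{r\in\cR_m(R)}\Delta(r).
\]
This is almost surely constant, because finitely many rows of the key do not affect it. At full rank the columns can be chosen separately, so $\cE(L,R)$ is precisely the loss given by the exact envelope of \cite{ssh}.

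\begin{theorem}[Worst-case loss at a given rank and span]\label{thm:rank}
Let $1\le m\le L$.
\begin{enumerate}
\item[(i)] For every $R>0$,
\[
 c\sqrt{\frac mL}\le\frac{\cE(m,R)}{\delta\tanh(R/4)}
 \le C\sqrt{\frac{me^R\log(2+R)}L}.
\]
\item[(ii)] If $R\ge3$ and $m\ge5R^3$, then
\[
 \cE(m,R)\ge c\,\delta\min\Bigl\{1,\sqrt{me^R/(R^3L)}\Bigr\}.
\]
\item[(iii)] As $R\to0$, every limit point of $\cE(m,R)/\cE(L,R)$ is
\[
 \Bigl(1+O\bigl((m/L)^{1/6}\bigr)\Bigr)\sqrt{\frac{m}{2\pi\gamma(1-\gamma)L}}.
\]
\end{enumerate}
\end{theorem}

At bounded span, even the exact prefixwise envelope overstates the loss by a factor of order $\sqrt{L/m}$. At large span the softmax lets one direction serve many lists. In the range of part (ii), the effective rank is $me^R$, up to a polynomial in $R$, until the loss saturates.

We now invert the envelope, as \cite[Corollary~4.3]{ssh} does at one prefix. Let $k_\infty\asymp\delta^2$ be the limit of $k_{1,t}$ as $V\to\infty$, and let $R^\star(m)=\inf\{R:\cE(m,R)\ge k_\infty/2\}$.

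\begin{corollary}[What span lets a shared update halve the evidence?]\label{cor:radius}
Let $C\log^3(2L)\le m\le L$ and $\zeta=\delta^2L/m$. Then
\[
 c\log(1+\sqrt\zeta)\le R^\star(m)\le C\log(1+\sqrt\zeta),
\]
and $R^\star(m)=\log\zeta+O(\log\log\zeta)$ as $\zeta\to\infty$.
\end{corollary}

The prefixwise radius is of order $\delta$ whatever the number of lists. The shared radius grows without bound as $L/m$ increases.

\subsection{From mean evidence to missed detections}

Theorem~\ref{thm:main} covers laws other than $\wQ_r$, so we can apply it to the law of a missed text.

\begin{theorem}[Miss probability for all shared updates at once]\label{thm:miss}
Suppose the key lies in the event of Theorem~\ref{thm:main}. Let $r\in\cR$, $\tau\ge0$, and $a>0$. Let $\cG$ be a set of texts on which
\[
 \sum_{t=1}^Nk_{1,t}\ge\tau+N\delta a,\qquad
 \eta\sqrt N\|\omega_{r,y}\|_2\tanh\frac R4\le ca.
\]
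Then, with $\nu$ computed under $\wQ_r$,
\begin{equation}
 \widetilde\beta_N\le\wQ_r(\cG^c)+
 \max\Bigl\{e^{-Na^2/2},\ \frac{CK_D(\nu)}a\tanh\frac R4\Bigr\}. \label{eq:miss}
\end{equation}
If also $K_D(\omega_{r,y})\tanh(R/4)\le ca$ on $\cG$, the second entry of the maximum can be omitted.
\end{theorem}

The two conditions ask that a text carry enough nominal evidence and not be too repetitive. Both can be checked from the text and the checkpoints, so $\wQ_r(\cG^c)$ can be estimated on fresh samples, as in \cite{ssh}. In the round-robin model this term vanishes.

\begin{corollary}[Detection beyond the prefixwise limit]\label{cor:miss}
In the round-robin model, suppose that $V\ge L\log(2L)$, $N\le mV$, $0\le\tau\le cN\delta^2$, and
\[
 m\,e^R\log(2+R)\tanh^2(R/4)\le c\,\delta^2L.
\]
With probability at least $1-3Le^{-cV}$, every $r\in\cR_m(R)$ has $\widetilde\beta_N\le e^{-cN\delta^2}$.
\end{corollary}

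For any fixed $R\ge\delta$, the last condition holds once $L/m$ is large. With the same budget $R$, the certificate of \cite[Theorem~4.5]{ssh} equals one for every certification sample. Indeed, $p_t$ is then an admissible modified law, so each factor in its moment envelope is at least $\E_{p_t}e^{\lambda\ell_t}\ge1$ for $\lambda<0$.

\section{Conclusion}

A shared update can remove far less watermark evidence than the prefixwise envelope permits, even when the key is known. The leading loss is controlled by the dimension of the update family relative to the key entries in use. For evenly used lists and bounded span, it is a $\sqrt{m/L}$ fraction of the prefixwise loss, with an explicit small-span constant. The results are theoretical: we have not optimized the general constants or evaluated the bounds on trained checkpoints. Edits that change the list weights, and the optimal form of the collision term, remain open.

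\appendix
\section{Proofs}

We use three standard inequalities \cite{blm}. \emph{Hoeffding's lemma} gives $\E e^{\lambda(X-\E X)}\le e^{\lambda^2w^2/8}$ when $X$ lies in an interval of length $w$. The \emph{change-of-measure inequality} is $\E_\Pi X\le\KL(\Pi\Vert M)+\log\E_Me^X$. \emph{McDiarmid's inequality} gives $\Pr(|\phi-\E\phi|>\sqrt u\|a\|_2)\le2e^{-2u}$ when $\phi$ has \emph{differences} $a$, meaning that changing its $i$th independent argument changes it by at most $a_i$. Hoeffding's lemma with $\lambda=-1$ shows that two laws whose log-ratio has span $w$ have divergence at most $w^2/8$.

Write $\xi=\gamma-g$ for the centered key. For real coefficients $a_i$ on distinct cells, the sum $S=\sum_ia_i\xi_i$ satisfies
\begin{equation}
\begin{gathered}
 \E|S|\ge c\|a\|_2,\\
 \Bigl|\E|S|-\sqrt{2\gamma(1-\gamma)/\pi}\,\|a\|_2\Bigr|\le C\|a\|_\infty .
\end{gathered}\label{eq:clt}
\end{equation}
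The first bound follows from $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}$. The second follows from the mean central limit theorem \cite{goldstein}: a sum of independent centered variables $X_i$ is within Wasserstein distance $\sum\E|X_i|^3/\sum\E X_i^2$ of the centered normal law with the same variance.

The norm $K_u$ is monotone in the absolute values of the coordinates. It is continuous and nondecreasing in $u$, and $K_{\lambda u}\le\sqrt\lambda K_u$ for $\lambda\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first entry of the minimum follows from \eqref{eq:old}. For the second, put $b=\min\{R,1\}\le C\tanh(R/4)$. At one prefix define
\[
 f(d,r)=\langle w,d\rangle,\qquad w=\sm(z+d+r).
\]
Since $\ell-d$ is constant over tokens, $k_1-\widetilde\mu=f(d,0)-f(d,r)$. Let $\bar\Delta(r,y)$ be the average of $\Delta(r,y)$ over the key, with $r$ and $y$ held fixed.

\emph{Step 1: the key average.}
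At one prefix the variables $d(v)$ are independent and identically distributed, with $|d(v)|\le\delta$ and standard deviation $\sigma\le\delta\|s\|_2$. Put $\mu_*=\E[d(v)e^{d(v)}]/\E e^{d(v)}$. For a probability vector $\pi$, let
\[
 X_\pi=\sum_v\pi(v)e^{d(v)}(d(v)-\mu_*),\quad
 W_\pi=\sum_v\pi(v)e^{d(v)}.
\]
Then $\E X_\pi=0$, $W_\pi\ge e^{-\delta}$, and $\E W_\pi$ does not depend on $\pi$. For $\pi=p^r$ we have $f(d,r)=\mu_*+X_\pi/W_\pi$. Therefore
\begin{multline*}
 \E[f(d,r)-f(d,0)]=\Cov(X_\pi-X_p,W_\pi^{-1})\\
 +\E[X_p(W_\pi^{-1}-W_p^{-1})].
\end{multline*}
The summands of $X$ and $W$ are independent Lipschitz functions of the $d(v)$. Thus the centered variables $X_\pi-X_p$ and $W_\pi-W_p$ have $L^2$ norm at most $C\sigma\|\pi-p\|_2$. Likewise, $X_p$ and $W_\pi^{-1}$ have standard deviation at most $C\sigma\|\bar p\|_2$. Since $\pi/p\in[e^{-R},e^R]$, we have $|\pi-p|\le\tanh(R/2)(\pi+p)\le2b\bar p$. By Cauchy--Schwarz, the displayed expression has absolute value at most $C\delta^2b\|s\|_2^2\|\bar p\|_2^2$.

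The average of $\|s_t\|_2^2\|\bar p_t\|_2^2$ over $t$ is at most one. It is also at most $N\|\omega_{r,y}\|_2^2$, because the cross terms in that square are nonnegative. Hence, for every $\Pi$,
\begin{equation}
 |\E_\Pi\bar\Delta|\le C\delta^2b\min\{1,\chi\}\le C\delta b\,\eta\sqrt\chi. \label{eq:avg}
\end{equation}

\emph{Step 2: the effect of one cell.}
Differentiation gives
\[
 \partial f/\partial d(v)=w(v)\bigl(1+d(v)-\langle w,d\rangle\bigr),
\]
which has absolute value at most $(1+\delta)w(v)$. If $r$ moves in a direction $\rho$, then $w(v)$ changes at rate at most $w(v)\osc(\rho)$. Also $\langle w,d\rangle$ changes at rate $|\Cov_w(d,\rho)|\le\delta\osc(\rho)$. So the mixed derivative has absolute value at most $(1+2\delta)w(v)\osc(\rho)$.

Moving $g_{vj}$ through $[0,1]$ moves only $d(v)$, by $\delta s(j)$, and preserves $\osc(d)\le\delta$. Moreover, $w\le e^{\delta+\osc(r-r')}p^{r'}$ for any $r'$. Integrating, a change of $g_{vj}$ changes $f(d,r')$ by at most
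\begin{equation}
 C\delta\,|s(j)|\,p^{r'}(v). \label{eq:inf0}
\end{equation}
If $\osc(r'-r'')\le2$, it changes $f(d,r')-f(d,r'')$ by at most
\begin{equation}
 C\delta\,|s(j)|\,p^{r'}(v)\osc(r'-r''). \label{eq:inf1}
\end{equation}

We also need that a function $\phi$ of the key with differences $a$ satisfies
\begin{equation}
 \Pr\bigl(|\phi-\E\phi|>2K_u(a)\bigr)\le2e^{-2u}. \label{eq:tail}
\end{equation}
To see this, take an optimal decomposition $a=a'+a''$ and let $I=\{i:|a'_i|\ge|a''_i|\}$. Averaging $\phi$ over the cells in $I$ changes it by at most $\sum_{i\in I}a_i\le2\|a'\|_1$. The averaged function has differences at most $2|a''|$, so McDiarmid's inequality gives \eqref{eq:tail}.

\emph{Step 3: a fixed collection of texts.}
Fix $\mathbf y=(y^1,\dots,y^n)$. Let $Z(r)$ and $\bar\omega_r$ be the averages over these texts of $\Delta(r,y)-\bar\Delta(r,y)$ and $\omega_{r,y}$. We claim that there is a constant $C_1$ such that, for every $u\ge0$, with probability at least $1-e^{-u}$,
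\begin{equation}
 |Z(r)|\le C_1\delta b\,K_{D+u}(\bar\omega_r)\quad\text{for all }r\in\cR. \label{eq:chain}
\end{equation}

For $i\ge0$ take a $b2^{-i}$-net $\cN_i\subset\cR$ with $\log|\cN_i|\le(i+2)D$. If $R\le1$, take $\cN_0=\{0\}$. At level zero consider the variables $Z(r')$ with $r'\in\cN_0$. At level $i\ge1$ consider $Z(r')-Z(r'')$, where $r'\in\cN_i$, $r''\in\cN_{i-1}$, and $\|r'-r''\|\le3b2^{-i}$.

Each level-$i$ variable is centered and has differences $C\delta b2^{-i}\bar\omega_{r'}$. For $i\ge1$ this is \eqref{eq:inf1}. For $i=0$ it follows from \eqref{eq:inf0} if $R>1$, and from $Z(0)=0$ otherwise. There are at most $e^{2(i+2)D}$ variables at level $i$. Apply \eqref{eq:tail} to each, with parameter
\[
 u_i=u+(i+2)D+i+1\le C(i+1)(D+u).
\]
The total failure probability is at most $\sum_{i\ge0}2e^{-2u-2i-2}\le e^{-u}$.

Given $r$, choose $r^i\in\cN_i$ within distance $b2^{-i}\le1$. Then $\bar\omega_{r^i}\le e\,\bar\omega_r$ and $Z(r^i)\to Z(r)$. Outside the failure event, telescoping gives
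\[
 |Z(r)|\le C\delta b\,K_{D+u}(\bar\omega_r)\sum_{i\ge0}2^{-i}\sqrt{i+1},
\]
which proves \eqref{eq:chain}.

\emph{Step 4: texts that depend on the key.}
Put $J=N\eta^2$ and $n=\lceil D/J\rceil$, so that $nJ\le D+J\le2nJ$. Let $U(g,\mathbf y)$ be the least $u\ge0$ for which \eqref{eq:chain} holds. By Step 3, $\E_ge^{U/2}\le2$ for each $\mathbf y$.

Take an $\eta$-net $\cN\subset\cR$ with $\log|\cN|\le2D$, using $\{0\}$ if $\eta\ge R$. Let $M$ be the uniform mixture of the laws $(P^{r'})^{\otimes n}$ over $r'\in\cN$. This law does not depend on the key. By Markov's inequality, with probability at least $1-e^{-D}$,
\begin{equation}
 \E_Me^{U/2}\le2e^D. \label{eq:event}
\end{equation}
This is the event in the theorem. Fix a key in it, fix $r$ and $\Pi$ as in the statement, and choose $r'\in\cN$ within distance $\eta$ of $r$.

The log-ratio $\log(\widetilde q_t/p_t^{r'})$ has span at most $\delta+\eta\le2\eta$. Under $\widetilde q_t$ its mean is therefore at most $\eta^2/2$, and by Hoeffding's lemma its exponential has mean at most $e^{\eta^2}$. Iterating over positions, $S=\log(\wQ_r/P^{r'})$ satisfies $\E_{\wQ_r}e^S\le e^J$. A change of measure gives $\E_\Pi S\le2J$, and so
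\[
 \KL(\Pi\Vert P^{r'})=\KL(\Pi\Vert\wQ_r)+\E_\Pi S\le3J.
\]
It follows that $\KL(\Pi^{\otimes n}\Vert M)\le2D+3nJ$. From now on, $\E$ denotes expectation under $\Pi^{\otimes n}$. A second change of measure and \eqref{eq:event} give $\E(D+U)\le C(D+J)$.

By the definition of $U$ and the triangle inequality for $K$,
\begin{multline*}
 |\E_\Pi(\Delta-\bar\Delta)|=|\E Z(r)|\\
 \le C_1\delta b\,\E\bigl[K_{D+U}(\nu)+\sqrt{D+U}\,\|\bar\omega_r-\nu\|_2\bigr].
\end{multline*}
The first expectation is at most
\[
 C\sqrt{1+J/D}\,K_D(\nu)\le C\bigl(K_D(\nu)+\sqrt J\|\nu\|_2\bigr),
\]
and $\sqrt J\|\nu\|_2\le\eta\sqrt\chi$ by Jensen's inequality. The $n$ texts are independent, so $\E\|\bar\omega_r-\nu\|_2^2\le\chi/(nN)$. By Cauchy--Schwarz, the second expectation is at most $C\sqrt{nJ}\sqrt{\chi/(nN)}=C\eta\sqrt\chi$. Adding \eqref{eq:avg} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:head}]
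Let $\mathcal H$ be the space of functions $x\mapsto\langle a,h_x\rangle$ with the supremum norm. Its dimension is at most $\dhid$. Fix a token $v_0$. For $r\in\cR_m(R)$, the functions $\phi_v(x)=r_x(v)-r_x(v_0)$ have norm at most $R$ and span a subspace of $\mathcal H$ of dimension at most $m$. By Auerbach's lemma, this subspace has a basis of unit vectors in which every coefficient of every $\phi_v$ has absolute value at most $R$.

Put $\theta=\varepsilon/(8R)$. Round each basis vector to a fixed $(\theta/m)$-net of the unit ball of $\mathcal H$, of size at most $(3m/\theta)^{\dhid}$. This moves each $\phi_v$ by at most $\theta R$, into the ball of radius $2R$ in the span of the rounded vectors. Round again to a $\theta R$-net of that ball, of size at most $(5/\theta)^m$.

Up to a common shift at each prefix, every logit has moved by at most $2\theta R$. The error in $\|\cdot\|$ is thus at most $\varepsilon/2$. The number of possible outcomes is at most $(3m/\theta)^{m\dhid}(5/\theta)^{mV}$. Keeping one member of $\cR_m(R)$ for each outcome that occurs gives an $\varepsilon$-net of log-size at most
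\[
 Cm\bigl(V+\dhid\log(2m)\bigr)\log(2R/\varepsilon).
\]
Now apply Theorem~\ref{thm:main} with $\eta=\delta$, using $K_D(\nu)\le\sqrt D\|\nu\|_2$ and $D\ge V\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
At a prefix with list $j$, put $\alpha=\langle p,\xi_{\cdot j}\rangle$ and $\widetilde\alpha=\langle p^r,\xi_{\cdot j}\rangle$. The watermark changes a green mass $a$ to $T(a)=e^\delta a/(1-a+e^\delta a)$. Hence
\begin{equation}
\begin{gathered}
 k_1-\widetilde\mu=\delta\bigl[T(\gamma-\alpha)-T(\gamma-\widetilde\alpha)\bigr],\\
 e^{-\delta}\le T'\le e^\delta.
\end{gathered}\label{eq:onehot}
\end{equation}

Sort the cells by decreasing $\nu_0$ and deal them cyclically into groups $I_1,\dots,I_n$. Write $\nu_0=\nu'+\nu''$, where $\nu'$ holds the $n$ largest entries. Those entries lie in different groups, so $\sum_i\|\nu_0|_{I_i}\|_2\ge\|\nu'\|_1$. Each entry of a group dominates the next $n$ entries in the sorted order, so $\|\nu_0|_{I_i}\|_2^2\ge\|\nu''\|_2^2/n$. Thus
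\begin{equation}
 \sum_i\|\nu_0|_{I_i}\|_2\ge K_n(\nu_0)/2. \label{eq:partition}
\end{equation}

For each assignment of signs $\sigma_{vj}=\pm1$ that is constant on groups, take the map $r_x(v)=(R/2)\sigma_{vj}$, where $j$ is the list at $x$. Together with $0$, these form a family of at most $2^{n+1}$ maps, which has dimension $n+1$. Given the key, assign to each group the sign of the sum of $\nu_0(v,j)\xi_{vj}$ over its cells, with $\operatorname{sign}0=1$.

Fix a prefix. Put $\vartheta=\tanh(R/2)\le1/2$, $\bar\sigma=\langle p,\sigma_{\cdot j}\rangle$, and $\psi=\sum_vp(v)\sigma_{vj}\xi_{vj}$. Since $p^r(v)\propto p(v)(1+\vartheta\sigma_{vj})$,
\begin{equation}
 \widetilde\alpha-\alpha=\vartheta\,\frac{\psi-\alpha\bar\sigma}{1+\vartheta\bar\sigma}. \label{eq:two}
\end{equation}
Each $\sigma_{vj}$ is nondecreasing in $\xi_{vj}$, so $\E[\sigma_{vj}\xi_{vj}]\ge0$. Two such products from different groups are independent. Two from the same group have nonpositive covariance, because their product is $\xi_{vj}\xi_{v'j}$, which has mean zero. Hence $\E\psi\ge0$, and both $\psi$ and $\alpha$ have variance at most $\|p\|_2^2$.

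By \eqref{eq:onehot} and \eqref{eq:two},
\[
 k_1-\widetilde\mu\ge\delta\vartheta\bigl(c\,\E\psi-C|\psi-\E\psi|-C|\alpha|\bigr),
\]
whose mean is at least $\delta\vartheta(c\,\E\psi-C\|p\|_2)$. Now average over positions and over $P$. The average of $\|p\|_2$ is at most $\sqrt{\chi_0}$. The average of $\E\psi$ equals
\[
 \sum_i\E\Bigl|\sum_{(v,j)\in I_i}\nu_0(v,j)\xi_{vj}\Bigr|\ge cK_n(\nu_0),
\]
by \eqref{eq:clt} and \eqref{eq:partition}. Finally, $\tanh(R/4)\le\vartheta\le2\tanh(R/4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Almost surely, the empirical frequencies of the $2^L$ possible rows of $g$ converge. In particular, $\alpha\to0$ for every list.

\emph{(i)} Take $N=L$ and $\eta=\max\{\delta,1\}$. Every entry of $\omega$ is at most $e^R/(VL)$, and the entries sum to one. Thus
\begin{equation}
 \|\omega\|_2^2\le e^R/(VL). \label{eq:flat}
\end{equation}
So $\chi\to0$ uniformly in $r$. For large $V$, Corollary~\ref{cor:head} gives $D\le CmV\log(2+R)$. Theorem~\ref{thm:main} and the Borel--Cantelli lemma give the upper bound.

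For the lower bound, form $m$ disjoint blocks of $n=\lfloor L/m\rfloor$ lists. They cover at least half of the lists. For a token and a block, let $S$ be the sum of $\xi_{vj}$ over the block, and use the residual $(R/2)\operatorname{sign}S$ throughout that block. Set the other columns to zero. The rank is at most $m$. By \eqref{eq:two}, which holds for every $R$, and by symmetry within a block, each covered list has
\begin{equation}
 \widetilde\alpha\to\frac{\vartheta\,\E|S|/n}{1+\vartheta\,\E\operatorname{sign}S}\ge\frac{c\vartheta}{\sqrt n}. \label{eq:block}
\end{equation}
Now apply \eqref{eq:onehot}.

\emph{(ii)} Set
\begin{gather*}
 m'=\lceil4R^3\rceil,\qquad B=\lfloor m/m'\rfloor\ge m/(10R^3),\\
 M=\min\{\lfloor e^{R-2}\rfloor,\lfloor L/B\rfloor\}\ge2,\qquad n=\lfloor L/(BM)\rfloor.
\end{gather*}
There are unit vectors $u_1,\dots,u_M\in\mathbb R^{m'}$ whose pairwise inner products have absolute value at most $1/R$. Indeed, normalized random sign vectors fail with probability at most $M^2e^{-m'/(2R^2)}<1$.

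Form $B$ groups, each consisting of $M$ blocks of $n$ lists. They cover at least half of the lists. For each token and group, let $i_*$ index the block with the largest sum $S_i$ of the $\xi_{vj}$, breaking ties uniformly. On block $i$ use the residual $R'\langle u_{i_*},u_i\rangle$, where $R'=R^2/(R+1)$. Set the other columns to zero. The rank is at most $Bm'\le m$, and the span is at most $R'(1+1/R)=R$.

For a list $j$ in block $i$, symmetry and \eqref{eq:clt} give
\[
 \kappa:=\E[\xi_{vj}\mid i_*=i]=\frac{\E\max_lS_l}n\ge\frac{\E|S_1-S_2|}{2n}\ge\frac c{\sqrt n}.
\]
Given any other value of $i_*$, the conditional mean is $-\kappa/(M-1)$. Let $w$ be the average of $e^{R'\langle u_l,u_i\rangle}$ over $l\ne i$, and put $\rho=e^{R'}/w$. Then $\rho\ge e^{R'(1-1/R)}\ge e^{R-2}\ge M$. By the law of large numbers,
\begin{equation}
 \widetilde\alpha\to\kappa\,\frac{\rho-1}{\rho+M-1}\ge\frac\kappa3. \label{eq:code}
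\end{equation}
Since $1/n\ge BM/L\ge c\min\{1,me^R/(R^3L)\}$, the claim follows from \eqref{eq:onehot}.

\emph{(iii)} Let $\Cov_v$ denote covariance over a uniform token, and let $A_{\cdot j}$ be the residual for list $j$. Expanding \eqref{eq:onehot} gives, uniformly over updates of span $R\le1$,
\[
 \Delta=\frac{\delta T'(\gamma)}L\sum_j\Cov_v(\xi_{vj},A_{vj})+O(R^2)+o_{V\to\infty}(1).
\]
At full rank the best choice raises every red token by $R$. Hence $\cE(L,R)=\delta T'(\gamma)\gamma(1-\gamma)R+O(R^2)$.

For rank at most $m$, let $H$ be the orthogonal projection onto the row space of $A$, and put $\theta=(m/L)^{1/3}$. Since $\operatorname{tr}H\le m$, at most $m/\theta$ lists have $H_{jj}>\theta$. They contribute at most $Rm/\theta$ to the sum. Let $\xi_v^\circ$ be row $v$ of $\xi$ with those coordinates set to zero. As $AH=A$ and each column has span at most $R$, the other lists contribute
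\[
 \sum_j\Cov_v\bigl((H\xi_v^\circ)_j,A_{vj}\bigr)\le\frac R2\,\E\|H\xi^\circ\|_1+o(1).
\]
Here the expectation is over a fresh row. The error is uniform in $H$, because there are finitely many row patterns.

The coefficients of the sum $(H\xi^\circ)_j$ have Euclidean norm at most $\sqrt{H_{jj}}$ and absolute values at most $\sqrt{\theta H_{jj}}$. Also $\sum_j\sqrt{H_{jj}}\le\sqrt{mL}$. By \eqref{eq:clt}, the whole covariance sum is at most
\[
 R\sqrt{mL}\Bigl(\sqrt{\gamma(1-\gamma)/(2\pi)}+C(m/L)^{1/6}\Bigr)+o(1).
\]
Dividing by $L\gamma(1-\gamma)R$ gives the upper bound on the ratio. Conversely, \eqref{eq:block} shows that the ratio for the block attack tends to $m\E|S|/(2L\gamma(1-\gamma))$ as $R\to0$. By \eqref{eq:clt}, this is the claimed main term, with relative error $O(\sqrt{m/L})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Pinsker's inequality and Hoeffding's lemma give $c\delta^2\le k_\infty\le\delta^2/8$. By Theorem~\ref{thm:rank}(i), halving the evidence requires
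\[
 e^R\log(2+R)\tanh^2(R/4)\ge c\zeta.
\]
This yields the asymptotic lower bound. The left side is at most $(e^R-1)^2$, so it also yields $R\ge c\log(1+\sqrt\zeta)$.

If $\zeta$ is below a small constant, Theorem~\ref{thm:rank}(i) shows that $R=C\sqrt\zeta\le1$ suffices. Otherwise, let $R$ be the least number at least $3$ with $e^R/R^3\ge C_2(2+\zeta)$, for a large constant $C_2$. This $R$ obeys both claimed upper bounds. Also $R\le C\log(2L)$, so $m\ge5R^3$. Part (ii) gives
\[
 \cE(m,R)\ge c\delta\min\{1,\sqrt{C_2}\,\delta\}.
\]
For large $C_2$ this is at least $k_\infty/2$, provided that $\delta$ is below a constant $\delta_1$ that does not depend on $C_2$.

If $\delta\ge\delta_1$, consider the construction in part (ii) directly. Now $e^{R-2}B/L\ge cC_2\delta_1^2$. For large $C_2$ this gives $M=\lfloor L/B\rfloor\ge4R^3$, $n=1$, and $\kappa=\gamma-\gamma^M$. As $C_2\to\infty$, both $M$ and $\rho/M$ tend to infinity, uniformly in the other parameters, and the covered fraction of lists tends to one. By \eqref{eq:code} and \eqref{eq:onehot}, the loss tends to $\delta T(\gamma)\ge k_\infty$. A large fixed $C_2$ therefore suffices.
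\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:miss}]
Let $F=\cG\cap\{\Lambda_N<\tau\}$ and $\beta=\wQ_r(F)$. We may assume that $\beta>e^{-Na^2/2}$. Then $\cG$ is nonempty, and $k_{1,t}\le\delta^2/8$ implies $a\le\delta\le\eta$. The law $\Pi=\wQ_r(\cdot\mid F)$ has divergence $\log(1/\beta)\le Na^2/2$ from $\wQ_r$, so Theorem~\ref{thm:main} applies to it.

Put $S=\sum_t(\widetilde\mu_t-\ell_t(Y_t))$. Applying Hoeffding's lemma at each position gives $\E_{\wQ_r}e^{\lambda S}\le e^{N\lambda^2\delta^2/8}$. A change of measure with $\lambda=2a/\delta$ yields $\E_\Pi S\le N\delta a/2$. On $F$,
\[
 N\Delta+S=\sum_tk_{1,t}-\Lambda_N\ge N\delta a,
\]
so $\E_\Pi\Delta\ge\delta a/2$. If the constant $c$ in the definition of $\cG$ is small enough, the collision term in \eqref{eq:main} contributes at most $\delta a/4$. Therefore
\[
 a/4\le C\tanh(R/4)\,K_D(\E_\Pi\omega_{r,Y}).
\]
Since $\E_\Pi\omega_{r,Y}\le\nu/\beta$ coordinatewise, this proves \eqref{eq:miss}. Under the additional hypothesis, convexity of $K_D$ makes the right side smaller than $a/4$. This contradiction shows that $\beta\le e^{-Na^2/2}$ in that case.
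\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:miss}]
With probability at least $1-2Le^{-cV}$, every list has green fraction in $[\gamma/2,(1+\gamma)/2]$. Pinsker's inequality then gives $k_{1,t}\ge c_1\delta^2$ for a constant $c_1>0$. Take $a=c_1\delta/2$ and $\eta=\max\{\delta,1\}$, and let $\cG$ contain all texts. The evidence condition holds for $\tau\le c_1N\delta^2/2$.

By \eqref{eq:flat}, Corollary~\ref{cor:head}, and $N\le mV$, both $K_D(\omega)^2$ and $\eta^2N\|\omega\|_2^2$ are at most $Cme^R\log(2+R)/L$. The remaining hypotheses of Theorem~\ref{thm:miss}, including the additional one, now follow from the assumed bound on $m$. Its key event fails with probability at most $2^{-V}$.
\end{proof}

\section*{GenAI Usage Disclosure}
This paper, including its proofs, was written by an AI system.

\end{document}
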